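# A Short Proof of Fast Machine Unlearning via Robust Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Training with trimmed-mean gradients yields a model from which data can be unlearned quickly, however corrupt that data may be. Allouah, Kazdan, Guerraoui and Koyejo proved this for smooth losses satisfying the Polyak-Łojasiewicz inequality, using a robustness bound from distributed learning. We give a short proof that imports no result. It rests on one observation: the trimmed mean is bounded by an average of retained values alone. Cauchy–Schwarz then gives the robustness bound, one contraction inequality gives the training guarantee, and a second use of that guarantee covers unlearning. The argument also yields the optimal robustness coefficient, the exact worst-case limiting error, and the exact number of removals that the algorithm tolerates.

## 1. Introduction

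Machine unlearning asks for a trained model to be updated after some of its training data is withdrawn. Fine-tuning on the remaining data is a natural method, but it is fast only if the withdrawn samples have not pulled the model far away. Allouah et al. (2024a) address this with TRIMGRAD, which trains with the coordinate-wise trimmed mean of the gradients. Their main result has two parts. Their Theorem 1 bounds the loss of the trained model on the retain data, independently of the forget data. Their Theorem 2 deduces that a short fine-tuning phase reaches any desired precision.

Their proof combines a robustness bound for the trimmed mean with an analysis of inexact gradient descent. The second ingredient is standard (Karimi et al., 2016; Ajalloeian and Stich, 2020; Allouah et al., 2024b). The first is quoted from Allouah et al. (2023, Proposition 2): with $f$ arbitrary inputs among $n$, the squared error of the trimmed mean is at most $\frac{6f}{n-2f}\big(1+\frac{f}{n-2f}\big)$ times the variance of the other inputs. Its proof splits the error between the arbitrary values that survive trimming and the good values that do not, and it needs an auxiliary lemma on sorted sequences.

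Recent analyses still depend on this bound. Xiang et al. (2026) reprove it with the same coefficient, and the reduction of Gaucher et al. (2026) to inexact gradients takes a robustness bound as input. Sharma et al. (2026) compare the surviving values with order statistics of the good values, which is close to our first step. However, their coefficient does not vanish as $f/n\to0$, so it does not give the theorem.

**Contributions.** We prove both theorems of Allouah et al. (2024a) from the definitions. The main simplification is in the robustness bound. We never track which forget values survive trimming, and we need neither the error decomposition nor the auxiliary lemma. One comparison removes the forget data from the problem. What remains is the classical Cauchy–Schwarz estimate for the mean of a subsample (Samuelson, 1968; Mallows and Richter, 1969), which we prove in one line. We keep the standard descent inequality, and treat fine-tuning as the case $f=0$ of training.

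The resulting robustness coefficient is $\frac{f}{n-2f}$. This equals the lower bound for all aggregation rules (Allouah et al., 2023, Proposition 6), so it is the exact coefficient of the trimmed mean, whose computation Bareilles et al. (2026) list as an open problem.

## 2. Problem Statement

A training set $\mathcal S=\{\mathbf z_1,\dots,\mathbf z_n\}$ is divided into a *forget set* of size $f<n/2$ and a *retain set* $\mathcal S_r$ of size $n-f$. The training algorithm knows $f$, but not the division. Each loss $\ell(\cdot\,;\mathbf z)\colon\mathbb R^d\to\mathbb R$ is differentiable. Given an initial model $\boldsymbol\theta_0$, write

$$
\mathcal L(\boldsymbol\theta):=\frac1{n-f}\sum_{\mathbf z\in\mathcal S_r}\ell(\boldsymbol\theta;\mathbf z),\qquad
\mathcal L_\star:=\inf_{\boldsymbol\theta}\mathcal L(\boldsymbol\theta),\qquad
\mathcal L_0:=\mathcal L(\boldsymbol\theta_0)-\mathcal L_\star .
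$$

**Definition 1** (Allouah et al., 2024a). *A procedure achieves $(\varepsilon,T)$-approximate retraining if training, followed by $T$ unlearning iterations, returns a model $\hat{\boldsymbol\theta}$ with $\mathcal L(\hat{\boldsymbol\theta})-\mathcal L_\star\le\varepsilon$.*

## 3. Robustness of TRIMGRAD

In each coordinate, the trimmed mean $\mathrm{TM}_f(\mathbf g_1,\dots,\mathbf g_n)$ discards the $f$ smallest and the $f$ largest entries, and averages the other $n-2f$. TRIMGRAD with learning rate $\gamma$ is the iteration

$$
\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\gamma\,\mathbf r_t,\qquad
\mathbf r_t:=\mathrm{TM}_f\big(\nabla\ell(\boldsymbol\theta_t;\mathbf z_1),\dots,\nabla\ell(\boldsymbol\theta_t;\mathbf z_n)\big).
$$

For $f=0$ it is ordinary gradient descent (GD). We need only the following property of the trimmed mean.

**Lemma 1.** *Let $0\le f<n/2$ and $\mathbf g_1,\dots,\mathbf g_n\in\mathbb R^d$. Let $\mathcal I\subseteq\{1,\dots,n\}$ have size $n-f$, and let $\overline{\mathbf g}$ be the average of $(\mathbf g_i)_{i\in\mathcal I}$. Then*

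$$
\big\|\mathrm{TM}_f(\mathbf g_1,\dots,\mathbf g_n)-\overline{\mathbf g}\big\|^2
\le\frac{f}{n-2f}\cdot\frac1{n-f}\sum_{i\in\mathcal I}\|\mathbf g_i-\overline{\mathbf g}\|^2 .
$$

The idea is to trim one side at a time. Once the $f$ smallest values are gone, the trimmed mean is the *smallest* average of $n-2f$ of the remaining values. At least $n-2f$ of those values are indexed by $\mathcal I$, so they provide an upper bound. All proofs are in Appendix A.2.

## 4. Theoretical Analysis

**Standard assumptions.** We use the hypotheses and the learning rate $\gamma=1/L$ of Allouah et al. (2024a). The retain loss $\mathcal L$ is $L$-smooth and $\mu$-Polyak-Łojasiewicz (PL), as recalled in Assumptions 2 and 3 of Appendix A.1. The retain gradients obey the following growth condition.

**Assumption 1.** *For some $\zeta_\star\ge0$ and $P\ge1$, every $\boldsymbol\theta\in\mathbb R^d$ satisfies*

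$$
\frac1{n-f}\sum_{\mathbf z\in\mathcal S_r}\|\nabla\ell(\boldsymbol\theta;\mathbf z)\|^2\le\zeta_\star^2+P\|\nabla\mathcal L(\boldsymbol\theta)\|^2 .
$$

For $f<\frac{n}{P+1}$, define an error level and a rate by

$$
E:=\frac{f}{n-(P+1)f}\cdot\frac{\zeta_\star^2}{2\mu},\qquad
\rho:=\frac{n-(P+1)f}{n-2f}\cdot\frac\mu L .
$$

The first theorem concerns training alone, that is, $(\varepsilon,0)$-approximate retraining.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $f<\frac n{P+1}$. For every $T\ge0$, the iterates of TRIMGRAD on $\mathcal S$ satisfy*

$$
\mathcal L(\boldsymbol\theta_T)-\mathcal L_\star\le E+\mathcal L_0\,e^{-\rho T}.\tag{1}
$$

*In particular, if $f\le cn/P$ for a constant $c<\frac12$, then*

$$
\mathcal L(\boldsymbol\theta_T)-\mathcal L_\star\le\frac1{2(1-2c)}\,\frac fn\,\frac{\zeta_\star^2}{\mu}+\mathcal L_0\exp\Big(-\frac{\mu}{2L}T\Big).\tag{2}
$$

Applying this theorem twice gives the unlearning guarantee.

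**Theorem 2.** *Suppose that Assumptions 1–3 hold and $f<\frac n{P+1}$. Let $\hat{\boldsymbol\theta}$ result from $T_1$ steps of TRIMGRAD on $\mathcal S$ followed by $T$ steps of GD on $\mathcal S_r$. Then*

$$
\mathcal L(\hat{\boldsymbol\theta})-\mathcal L_\star\le\big(E+\mathcal L_0e^{-\rho T_1}\big)\,e^{-\mu T/L}.\tag{3}
$$

*Hence, for any $\varepsilon>0$ and $T_1\ge\rho^{-1}\log(\mathcal L_0/\varepsilon)$, the procedure achieves $(\varepsilon,T)$-approximate retraining with $T=\big\lceil\frac L\mu\log(1+E/\varepsilon)\big\rceil$. If $f\le cn/P$ for a constant $c<\frac12$, this number satisfies*

$$
T\lesssim\frac L\mu\max\Big\{1,\ \log\Big(\frac fn\frac{\zeta_\star^2}{\mu}\frac1\varepsilon\Big)\Big\},\tag{4}
$$

*where the implied constant depends only on $c$.*

**Comparison with the original statements.** Bounds (2) and (4) are Theorems 1 and 2 of Allouah et al. (2024a), with three details made explicit.

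First, their Theorem 1 is printed without the factor $1/\mu$ in (2). The factor appears in the inequality they prove, their (15), and Section 5 shows that it is necessary.

Second, the logarithm in their Theorem 2 must be truncated, since it is negative for large $\varepsilon$. The requirement on $T_1$ appears at the end of their proof.

Third, their hypothesis $f=\mathcal O(n/P)$ needs a small enough constant. We allow every $c<\frac12$, and Section 5 shows that $c=\frac12$ fails. Their argument uses $f\le n/3$ and $\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)(P-1)\le\frac12$. These conditions imply $n-(P+1)f\ge\frac{n-2f}2\ge\frac n6$, so (1) recovers their (15) with the constant $3$ in place of $45/2$.

## 5. Tightness

The next result shows that the short argument loses nothing in the limiting error or in the range of $f$. It is not used to prove the theorems.

**Proposition 1.** *Fix $1\le f<n/2$, $P\ge1$, $\zeta_\star\ge0$ and $0<\mu\le L$. There is a one-dimensional problem with $\mathcal L(\theta)=\frac\mu2\theta^2$ that satisfies Assumptions 1–3 and has the following property for every $\theta_0$.*

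1. *If $f<\frac n{P+1}$, the iterates of TRIMGRAD satisfy $\mathcal L(\theta_T)-\mathcal L_\star\to E$.*
2. *If $f\ge\frac n{P+1}$, they satisfy $\theta_T=\theta_0$ for all $T$.*

The first case shows that $E$, including its factor $1/\mu$, is exact. For $P=1$ and $n=2f+1$ it gives $E=\frac n2\cdot\frac fn\frac{\zeta_\star^2}\mu$, so no bound of the form (2) holds at $c=\frac12$.

The second case shows that training can make no progress outside the range of Theorem 1. It also shows that the numerical condition $\frac fn\le\min\{\frac13,\frac{12}{5(P-1)}\}$ written in the original proof is too permissive, since it admits $(n,f,P)=(3,1,2)$.

Finally, for $f\geq1$, $\zeta_\star>0$ and $\mu<L$, Allouah et al. (2024b, Theorem 1, with $G=\zeta_\star$ and $B^2=P-1$) show that any algorithm unaware of the forget set needs $f<\frac n{P+1}$ and has worst-case error at least $E/4$. Thus TRIMGRAD tolerates the largest possible $f$, and its limiting error is optimal within a factor of four throughout that range.

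## 6. Conclusion

The guarantees of TRIMGRAD follow from a comparison of two averages, Cauchy–Schwarz, and the usual descent inequality. Lemma 1 allows arbitrary inputs outside $\mathcal I$, so it can also replace the earlier trimmed-mean bound in analyses of Byzantine-robust learning.

## A. Assumptions and Proofs

### A.1. Assumptions

**Assumption 2** ($L$-smoothness). *For all $\boldsymbol\theta,\mathbf v\in\mathbb R^d$,*

$$\mathcal L(\boldsymbol\theta+\mathbf v)\le\mathcal L(\boldsymbol\theta)+\langle\nabla\mathcal L(\boldsymbol\theta),\mathbf v\rangle+\tfrac L2\|\mathbf v\|^2 .$$

**Assumption 3** ($\mu$-PL). *For all $\boldsymbol\theta\in\mathbb R^d$,*

$$\|\nabla\mathcal L(\boldsymbol\theta)\|^2\ge2\mu\big(\mathcal L(\boldsymbol\theta)-\mathcal L_\star\big).$$

As usual, $0<\mu\le L$. We abbreviate $\kappa:=\frac f{n-2f}$ and $\beta:=\kappa(P-1)$. The condition $f<\frac n{P+1}$ is then equivalent to $\beta<1$, in which case

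$$
E=\frac{\kappa\zeta_\star^2}{2\mu(1-\beta)},\qquad \rho=(1-\beta)\frac\mu L\in(0,1].
$$

### A.2. Proofs

**Proof of Lemma 1.** For $f=0$ both sides vanish, so let $f\ge1$ and put $m:=n-2f$. Both sides are sums over coordinates, so we may take $d=1$. Neither side changes when all inputs are shifted or negated, so we may assume $\overline g=0$ and $\tau:=\mathrm{TM}_f(g_1,\dots,g_n)\ge0$.

Discard the $f$ smallest inputs, breaking ties arbitrarily. At least $m$ indices of $\mathcal I$ remain; let $\mathcal J$ consist of $m$ of them. Since $\tau$ is the average of the $m$ smallest remaining inputs,

$$
s:=\sum_{i\in\mathcal J}g_i\ \ge\ m\tau\ \ge\ 0 .
$$

The $f$ values indexed by $\mathcal I\setminus\mathcal J$ sum to $-s$. Cauchy–Schwarz on $\mathcal J$ and on $\mathcal I\setminus\mathcal J$ gives

$$
\sum_{i\in\mathcal I}g_i^2\ \ge\ \frac{s^2}m+\frac{s^2}f\ =\ \frac{n-f}{mf}\,s^2\ \ge\ (n-f)\,\frac{m}f\,\tau^2 .\qquad\square
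$$

**Proof of Theorem 1.** Write $\Delta_t:=\mathcal L(\boldsymbol\theta_t)-\mathcal L_\star$ and $\mathbf g:=\nabla\mathcal L(\boldsymbol\theta_t)$. The retain gradients at $\boldsymbol\theta_t$ have mean $\mathbf g$, so by Assumption 1 their variance is at most $\zeta_\star^2+(P-1)\|\mathbf g\|^2$. Therefore

$$
\begin{aligned}
2L(\Delta_{t+1}-\Delta_t)
&\le\|\mathbf r_t\|^2-2\langle\mathbf g,\mathbf r_t\rangle=\|\mathbf r_t-\mathbf g\|^2-\|\mathbf g\|^2&&\text{(smoothness)}\\
&\le\kappa\zeta_\star^2-(1-\beta)\|\mathbf g\|^2&&\text{(Lemma 1)}\\
&\le\kappa\zeta_\star^2-2\mu(1-\beta)\Delta_t=-2L\rho\,(\Delta_t-E).&&\text{(PL)}
\end{aligned}
$$

That is, $\Delta_{t+1}-E\le(1-\rho)(\Delta_t-E)$. Since $0\le1-\rho\le e^{-\rho}$, we obtain $\Delta_T-E\le(1-\rho)^T(\mathcal L_0-E)\le e^{-\rho T}\mathcal L_0$, which is (1).

If $f\le cn/P$ with $c<\frac12$, then $n-(P+1)f\ge n-2Pf\ge(1-2c)n>0$. Also, $2Pf\le n$ is equivalent to $\beta\le\frac12$, so $\rho\ge\frac\mu{2L}$. Substituting these bounds in (1) gives (2). $\square$

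**Proof of Theorem 2.** By (1), training ends with excess loss at most $E+\mathcal L_0e^{-\rho T_1}$. Fine-tuning is TRIMGRAD on the dataset $\mathcal S_r$ with an empty forget set. The assumptions involve only $\mathcal S_r$, so (1) applies again, now with error level $0$ and rate $\mu/L$. This proves (3).

For the stated $T_1$ and $T$, the right side of (3) is at most $(E+\varepsilon)/(1+E/\varepsilon)=\varepsilon$. Finally, (4) follows from $E\le\frac1{2(1-2c)}\frac fn\frac{\zeta_\star^2}\mu$ and $L/\mu\ge1$. $\square$

**Proof of Proposition 1.** Like the lower bound of Allouah et al. (2024b), the construction uses groups of identical quadratic losses. Let $\mathcal L(\theta)=\frac\mu2\theta^2$, which satisfies Assumptions 2 and 3. For a function $a$ chosen below, assign the loss $a$ to the $f$ forget samples and to $n-2f$ retain samples. Assign the loss $\mathcal L+(\mathcal L-a)/\kappa$ to the other $f$ retain samples.

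The retain losses then average to $\mathcal L$, and their derivatives have variance $(\mathcal L'-a')^2/\kappa$. Assumption 1 therefore reads

$$
\big(\mu\theta-a'(\theta)\big)^2\le\kappa\zeta_\star^2+\beta\mu^2\theta^2\qquad\text{for all }\theta.\tag{5}
$$

At least $n-f$ of the $n$ derivatives equal $a'(\theta)$, so their trimmed mean is $a'(\theta)$. Thus TRIMGRAD is GD on $a$.

If $\beta\ge1$, take $a=0$. Then (5) holds and the iterates never move.

If $\beta<1$, take $a(\theta)=(1-\beta)\frac\mu2(\theta-u)^2$ with $u:=\sqrt{2E/\mu}$. By convexity of the square,

$$
\big(\mu\theta-a'(\theta)\big)^2=\mu^2\big(\beta\theta+(1-\beta)u\big)^2\le\beta\mu^2\theta^2+(1-\beta)\mu^2u^2=\beta\mu^2\theta^2+\kappa\zeta_\star^2,
$$

so (5) holds. The iterates satisfy $\theta_{t+1}-u=(1-\rho)(\theta_t-u)$, and hence $\mathcal L(\theta_T)-\mathcal L_\star\to\frac\mu2u^2=E$. $\square$
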